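# Learnable Constraints on Simple Games Concentrate Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning the winning coalitions of an arbitrary simple game takes exponentially many examples. Procaccia and Rosenschein showed that the task becomes easy when the game has a dictator or a junta, and stays hard when it is merely proper. Both of their helpful constraints give some player a veto. It is natural to ask whether a constraint can help without concentrating power.

We show that it cannot. Consider any requirement imposed on all tuples of a fixed number of coalitions. Either the games that meet it have exponential Vapnik-Chervonenkis (VC) dimension, or each of them has a winning or blocking coalition whose size is bounded independently of the number of players. The main ingredient is a Ramsey-type theorem. If a simple game has no winning or blocking coalition of size at most $2^{O(r^2)}$, then fixing some votes and grouping the remaining players into blocs turns it into majority rule on $r$ voters.

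## 1 Introduction

An agent that deals with a committee may not know which groups of members can get a proposal accepted. Procaccia and Rosenschein [14] studied how many past decisions it must observe, in the Probably Approximately Correct (PAC) model. They proved that simple games on $n$ players have VC dimension $\binom{n}{\lfloor n/2\rfloor}$. The dimension becomes logarithmic if there is a dictator, and linear if there is a junta, that is, a single minimum winning coalition. It remains exponential for proper games and for games without dummies.

Learnability has since been settled for other particular families of games [2]. There is also a full classification for classes of Boolean functions that are closed under composition [6, 5]: their VC dimension is at most $n+1$ or is exponential. That classification rests on Post's list of all such classes. Many constraints are not preserved by composition; having at most two minimum winning coalitions is an example.

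In this paper we ask whether it is a coincidence that the helpful constraints of [14] put the outcome in a few hands. We allow every constraint of the form "for all coalitions $C_1,\dots,C_s$, the following condition holds". Call a coalition *blocking* if its complement loses, and let $\kappa(v)$ be the least size of a winning or blocking coalition of the game $v$. Dictatorships and juntas have $\kappa=1$, while a parliament of 121 members has $\kappa=61$. We prove that there is a number $k$, depending only on $s$, such that

$$\text{some game with }\kappa>k\text{ satisfies the constraint}\quad\Longrightarrow\quad\text{VC dimension }2^{\Omega(n)}.$$

Most of the work goes into a theorem about individual games. A *minor* of a game is obtained by fixing some votes and having the other players vote in blocs. We show that every simple game with $\kappa>2^{O(r^2)}$ has the $r$-player majority game as a minor. An exponential dependence on $r$ is necessary. Two further consequences follow for games that exclude a majority minor. They have exponentially fewer minimum winning coalitions than Sperner's theorem allows, and polynomially many queries classify almost all of their coalitions with certainty.

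The closest earlier result we know of is due to Brakensiek, Guruswami and Sandeep [4]. They show that a game whose Shapley values are all small can be merged into a large symmetric game, although this may be just unanimity rule. We borrow their idea of turning a sharp threshold into a minor by a random partition.

We also use the theory of coarse thresholds of Friedgut and Bourgain [9], in the form developed by Keevash, Lifshitz, Long and Minzer [12]; see [8] for recent progress. That theory supplies a few players who make winning *more likely*, whereas we need a few players who make the outcome *certain*. Repeated application gives $O(\log n)$ such players. The main new step is an extremal argument that removes the dependence on $n$.

Two limits of the result should be noted. First, $s$ must be fixed: weighted games have linear dimension and include all parliaments, but no constraint of our kind defines them [17, 10]. Second, concentrated power is necessary for PAC learning from few examples, but it is not sufficient (Remark 20).

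Section 2 collects definitions and known tools. Section 3 contains the results and their proofs, and Section 4 lists open problems.

## 2 Preliminaries

We begin with games and constraints, and then state the facts we need from learning theory, Fourier analysis and Ramsey theory.

### 2.1 Simple Games and Constraints

A *game* on a finite set $N$ of players is a monotone function $v:2^N\to\{0,1\}$. A coalition $C$ *wins* if $v(C)=1$ and *loses* otherwise. The game is *simple* if $v(\emptyset)=0$ and $v(N)=1$; the only other games are the two constants. The *dual* of $v$ is $v^*(C)=1-v(N\setminus C)$. Its winning coalitions are the blocking coalitions of $v$.

A game is *weighted* if there are nonnegative weights $w$ and a quota $t$ such that $C$ wins exactly when $w(C)\ge t$. By perturbing and scaling, the weights can be made positive integers and the quota an integer. For odd $r$, the *majority game* $M_r$ has players $[r]=\{1,\dots,r\}$, and $I$ wins when $|I|>r/2$.

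For $J\subseteq N$, define games on $N\setminus J$ by $v_{J\to1}(C)=v(C\cup J)$ and $v_{J\to0}(C)=v(C)$. Games obtained by these operations are *restrictions* of $v$.

**Definition 1.** Let $K,X_1,\dots,X_r\subseteq N$ be pairwise disjoint, and write $X_I=\bigcup_{i\in I}X_i$. The game $I\mapsto v(K\cup X_I)$ on $[r]$ is a *minor* of $v$. It is a *quotient* if the $X_i$ are nonempty and partition $N$; they are then called *blocs*. A game is *$M_r$-free* if $M_r$ is not a minor of it.

Minors of $M_r$-free games are $M_r$-free. So are their duals: $M_r^*=M_r$, and dualizing exchanges $K$ with the set of unused players.

**Definition 2.** A *constraint on $s$ coalitions* is a sentence $\Phi$ of the form "for all $C_1,\dots,C_s\subseteq N$, $\varphi$ holds". Here $\varphi$ is a Boolean combination of statements "$E$ wins" and "$E$ is empty", where each $E$ is built from the $C_i$ by union, intersection and complement. The class of simple games on $[n]$ that satisfy $\Phi$ is denoted $\mathcal C_\Phi(n)$.

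Examples include the following.

1. Proper games: $C$ and $N\setminus C$ do not both win.
2. Juntas: the intersection of two winning coalitions wins.
3. Dictatorships: in addition to item 2, one of $C$ and $N\setminus C$ wins.
4. At most $t$ minimum winning coalitions: among any $t+1$ winning coalitions, two have a winning intersection.
5. Any finite list of forbidden minors or quotients.

The definition also covers the finite sets of relational constraints studied in [13]. It does not cover the absence of dummies, which is an existential condition.

**Lemma 3.** *Let $\Phi$ be a constraint on $s$ coalitions. If $v$ satisfies $\Phi$, then so do all its quotients. If all quotients of $v$ with at most $2^s$ blocs satisfy $\Phi$, then so does $v$.*

*Proof.* For a quotient, the map $I\mapsto X_I$ preserves set operations, emptiness and winning. Moreover, any $s$ coalitions are unions of the at most $2^s$ nonempty cells of their Venn diagram. □

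### 2.2 The PAC Model and VC Dimension

A PAC learner receives labeled coalitions drawn independently from an unknown distribution. With probability at least $1-\delta$, it must return a hypothesis whose error under that distribution is at most $\epsilon$.

A class *shatters* a set of coalitions if it realizes every labeling of the set. Its *VC dimension* is the largest size of a shattered set, and is at most the binary logarithm of the size of the class. For small $\epsilon$ and $\delta$, learning a class of dimension $D\ge2$ requires $\Omega(D/\epsilon)$ examples [7].

### 2.3 Random Coalitions

Let $\mu_p(v)$ be the probability that a coalition wins when each player joins it independently with probability $p$. For a simple game, $\mu_p(v)$ is a polynomial in $p$ that increases from 0 to 1. Taking the union of $j$ independent coalitions, as in [3], gives

$$1-\mu_{p'}(v)\le(1-\mu_p(v))^j\qquad\text{whenever }jp\le p'\le1.\tag{1}$$

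Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$. The functions $\chi_E(C)=\prod_{i\in E}(\mathbf 1_{i\in C}-p)/\sigma$ form an orthonormal basis, and we write $f=\sum_E\hat f(E)\chi_E$. Let $\Delta_if=f_{i\to1}-f_{i\to0}$, and let $\Delta_S$ be the composition of the $\Delta_i$ for $i\in S$. Then

$$\hat f(E\cup S)=\sigma^{|S|}\,\widehat{\Delta_Sf}(E)\qquad\text{for }E\cap S=\emptyset.\tag{2}$$

For a game $v$, each $\Delta_iv$ takes values in $\{0,1\}$. Together with the Margulis-Russo formula, this yields

$$\sum_E|E|\,\hat v(E)^2=\sigma^2\sum_i\mathbb E[\Delta_iv]=\sigma^2\frac{d}{dp}\mu_p(v).\tag{3}$$

The next inequality follows from Theorem 3.4 in the arXiv version of [12] by taking $\rho=1/4$. It is unchanged when $p$ is replaced by $1-p$.

**Theorem 4 (Keevash, Lifshitz, Long and Minzer).** *For every $f:2^N\to\mathbb R$,*

$$\Big\|\sum_E4^{-|E|}\hat f(E)\chi_E\Big\|_4^4\le\sum_S\sigma^{-2|S|}\Big(\sum_{E\supseteq S}\hat f(E)^2\Big)^2.$$

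### 2.4 Ramsey's Theorem

We use the following form of Ramsey's theorem [15].

**Theorem 5.** *Fix $m$. If the subsets of a sufficiently large finite set are colored with two colors, then there is an $m$-element subset $Y$ such that the color of a subset of $Y$ depends only on its size.*

## 3 Results

Subsection 3.1 finds a small winning or blocking coalition in every $M_r$-free game. Subsection 3.2 shows that a constraint that allows all majority minors has exponential dimension, which completes the main theorem. Subsection 3.3 examines what a learner gains when a majority minor is excluded.

### 3.1 Games without a Majority Minor

**Theorem 6.** *Let $r\ge3$ be odd. Every $M_r$-free simple game has a winning or blocking coalition with at most $k(r)=2^{1400r^2+1}$ players.*

The proof tracks the quantity

$$T(v)=\int_0^1(1-\mu_p(v))\,dp.$$

If the players of a simple game arrive at independent uniform times in $[0,1]$, then $T(v)$ is the expected wait for a winning coalition. Three properties will be used:

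- $T(v)+T(v^*)=1$, because $\mu_p(v^*)=1-\mu_{1-p}(v)$.
- $1-\mu_p(v)\le T(v)/p$, because the integrand is nonincreasing.
- If $v$ has at most $n$ players and $v(\emptyset)=0$, then $T(v)\ge\int_0^1(1-p)^n\,dp=1/(n+1)$.

We will show that in an $M_r$-free game, a few supporters shorten the wait by a constant factor. When the wait is already short, removing a few players barely lengthens it. Alternating these two operations will give a contradiction.

The first lemma is a version of Theorem 1.4 of [12] in which $\mu_p(v)$ may be close to 0 or 1. We prove it by their method.

**Lemma 7.** *Let $v$ be a simple game, let $0<p\le7/8$, and let $d$ be a positive integer such that*

$$p(1-p)\,\mu_p'(v)\le\tfrac d2\,\mu_p(v)(1-\mu_p(v)).$$

*Then some $J$ with $|J|\le d$ satisfies $\mu_p(v_{J\to1})\ge\mu_p(v)+2^{-17d}$.*

*Proof.* Let $\eta$ be the maximum of $\mu_p(v_{J\to1})-\mu_p(v_{J\to0})$ over $|J|\le d$. Fix a player $i$. Put $g=\Delta_iv$ and $h_i=\sum_{|E|<d}\hat g(E)\chi_E$.

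Let $S\subseteq N\setminus\{i\}$ with $|S|<d$. The function $\Delta_Sg$ is a signed sum of $2^{|S|}$ restrictions of $g$. Each takes values in $\{0,1\}$, and has mean at most $\eta$ by the monotonicity of $v$. Hence (2) gives

$$\sum_{E\supseteq S}\hat h_i(E)^2\le\sigma^{2|S|}\|\Delta_Sg\|_2^2\le\sigma^{2|S|}4^d\eta.$$

Apply Theorem 4 to the function with coefficients $4^{|E|}\hat h_i(E)$, and use this bound for one factor of each square:

$$\|h_i\|_4^4\le4^{4d}\cdot4^d\eta\sum_S\sum_{E\supseteq S}\hat h_i(E)^2\le2^{11d}\eta\,\|h_i\|_2^2.$$

By Hölder's inequality, $\|h_i\|_2^2=\mathbb E[gh_i]\le\|h_i\|_4\,\mathbb E[g]^{3/4}$. Combining the two estimates,

$$\|h_i\|_2^2\le(2^{11d}\eta)^{1/3}\,\mathbb E[\Delta_iv].$$

Let $V=\mu_p(v)(1-\mu_p(v))=\sum_{E\ne\emptyset}\hat v(E)^2$, which is positive. By hypothesis the quantity in (3) is at most $dV/2$, so sets with $|E|>d$ contribute at most $V/2$ to $V$. Therefore

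$$\frac V2\le\sum_{1\le|E|\le d}\hat v(E)^2\le\sigma^2\sum_i\|h_i\|_2^2\le(2^{11d}\eta)^{1/3}\,\frac{dV}2.$$

It follows that $\eta\ge d^{-3}2^{-11d}\ge2^{-14d}$. Take $J$ attaining $\eta$. A random coalition misses $J$ with probability at least $8^{-d}$, so monotonicity gives $\mu_p(v_{J\to1})-\mu_p(v)\ge8^{-d}\eta\ge 2^{-17d}$. □

For the rest of this subsection, put $d=20r^2$ and $\gamma=2^{-35d}$.

**Lemma 8.** *Let $v$ be an $M_r$-free simple game with $T(v)\le1/2$. Then some $J$ with $|J|\le d$ satisfies $T(v_{J\to1})\le(1-\gamma)T(v)$.*

*Proof.* Write $\mu_p=\mu_p(v)$, and define $\theta$ by $\mu_\theta=1/4$. From $3/4\le T(v)/\theta$ we get $\theta\le2/3$. From (1) we get $T(v)\le\theta\sum_{j\ge0}(3/4)^j=4\theta$.

Independently for each player, put it in $K$ with probability $\theta/2$, in each of $X_1,\dots,X_r$ with probability $\theta/r$, and otherwise in none of these sets. This is possible because $3\theta/2\le1$. Let $\beta=\theta/(2r)$. If $|I|=(r\pm1)/2$, then $K\cup X_I$ is a random coalition of density $\theta\pm\beta$.

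There are fewer than $2^r$ such sets $I$. If both $\mu_{\theta-\beta}\le2^{-r}$ and $\mu_{\theta+\beta}\ge1-2^{-r}$ held, a union bound would produce an $M_r$ minor. So one of these inequalities fails.

Let $\ell(p)=\ln(\mu_p/(1-\mu_p))$, so that $\ell(\theta)=-\ln3$. On one of the intervals $[\theta-\beta,\theta]$ and $[\theta,\theta+\beta]$, the function $\ell$ rises by less than $r\ln2+\ln3<2r$. Call this interval $[p_0,p_0+\beta]$.

Put $\Lambda=4r/\beta=8r^2/\theta$, and choose $p$ in the interval to maximize $\ell(p)-\Lambda p$. Then $\Lambda(p-p_0)\le\ell(p)-\ell(p_0)<2r$, so $p<p_0+\beta/2$. Consequently

$$\ell(p+t)\le\ell(p)+\Lambda t\qquad\text{for }0\le t\le\beta/2.\tag{4}$$

In particular $\mu_p'\le\Lambda\mu_p(1-\mu_p)$. Also $p\le7\theta/6\le7/9$, and thus $p\Lambda<10r^2=d/2$. Lemma 7 now provides $J$ with $|J|\le d$ and $\mu_p(v_{J\to1})\ge\mu_p+\xi$, where $\xi=2^{-17d}$.

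This gain persists on an interval. The map $y\mapsto e^y/(1+e^y)$ has derivative at most $1/4$, and $2\xi/\Lambda\le\beta/2$. So for $0\le t\le2\xi/\Lambda$, inequality (4) gives $\mu_{p+t}\le\mu_p+\xi/2$, whence $\mu_{p+t}(v_{J\to1})-\mu_{p+t}\ge\xi/2$. At all other densities the difference is nonnegative. Integrating,

$$T(v)-T(v_{J\to1})\ge\frac{\xi^2}{\Lambda}=\frac{\xi^2\theta}{8r^2}\ge\frac{\xi^2}{32r^2}\,T(v)\ge\gamma T(v).\qquad\square$$

**Lemma 9.** *Let $v$ be a simple game, let $z\ge1$, and suppose that $T=T(v)\le1/(8z)$. If $|Z|\le z$, then $T(v_{Z\to0})\le T+48zT^2$.*

*Proof.* Put $\psi(p)=1-\mu_p(v_{Z\to0})$. A random coalition misses $Z$ with probability at least $1-zp$, so

$$1-\mu_p(v)\ge(1-zp)\psi(p).\tag{5}$$

At $p=4T$ the left side is at most $1/4$, and $1-zp\ge1/2$. Hence $\psi(4T)\le1/2$. By (1), $\psi(p)\le2^{-j}$ for $p\ge4jT$, and therefore

$$\int_0^1p\,\psi(p)\,dp\le(4T)^2\sum_{j\ge0}(j+\tfrac12)2^{-j}=48T^2.$$

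Integrating (5) finishes the proof. □

*Proof of Theorem 6.* Put $a=\gamma^{-2}$ and $\tau=\gamma/(96a^2)$. Note that $a\ge d$ and $k(r)=2a$. We first establish the following.

$(\ast)$ *If $u$ is an $M_r$-free simple game with $T(u)\le1/2$, then $T(u_{J\to1})<\tau$ for some $J$ with $|J|<a$.*

Apply Lemma 8 repeatedly, $\lceil\gamma^{-1}\ln(1/\tau)\rceil$ times. Stop early if the game becomes the constant 1, for which $T=0$. The final value of $T$ is below $\tau$. Since $1/\tau=96\cdot2^{175d}$, the number of players used is at most $130d^2\gamma^{-1}<a$. This proves $(\ast)$.

Now suppose that $v$ is an $M_r$-free simple game with $\kappa(v)\ge2a$. Passing to the dual if necessary, assume $T(v)\le1/2$. Let $\mathcal R$ be the set of restrictions of $v$ that are simple and have no winning coalition with fewer than $a$ players. By $(\ast)$, some member of $\mathcal R$ has $T<\tau$. Choose $u\in\mathcal R$ with $T(u)$ minimum, so that $0<T(u)<\tau$.

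Call a coalition *short* if it has fewer than $a+d$ players. Take a maximal family of pairwise disjoint short winning coalitions of $u$.

*Case 1: the family has at least $a$ members.* Keep $a$ of them and set all other players to 0. The resulting simple game $u'$ has fewer than $2a^2$ players. Its winning coalitions have at least $a$ players. So do its blocking coalitions, since they meet each of $a$ disjoint winning coalitions.

Apply $(\ast)$ to whichever of $u'$ and its dual has $T\le1/2$. Fixing a set $J$ of fewer than $a$ players to 1 brings $T$ below $\tau<1/(2a^2)$. By the third property of $T$, the empty coalition then wins. Thus $J$ is winning or blocking in $u'$, a contradiction.

*Case 2: the family has fewer than $a$ members.* Its union $Z$ has at most $2a^2$ players. By maximality, $u'=u_{Z\to0}$ has no short winning coalition. Lemma 9 with $z=2a^2$ gives

$$T(u')\le(1+96a^2\tau)\,T(u)=(1+\gamma)\,T(u)\le1/2.$$

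In particular $u'$ is not the constant 0, so it is simple. Let $J$ be given by Lemma 8 for $u'$. Since $|J|\le d$, every winning coalition of $u'_{J\to1}$ has at least $a$ players, so $u'_{J\to1}\in\mathcal R$. However,

$$T(u'_{J\to1})\le(1-\gamma)(1+\gamma)\,T(u)<T(u),$$

contrary to the choice of $u$. □

**Proposition 10.** *For odd $r\ge3$, some $M_r$-free simple game has $\kappa=\binom r{(r+1)/2}-1$.*

*Proof.* Call this number $t$. Take as minimum winning coalitions $t$ disjoint sets of size $t$. Then $\kappa=t$. Each minor has at most $t$ minimum winning coalitions, whereas $M_r$ has $t+1$. □

### 3.2 Constrained Simple Games

Say that a constraint *admits parliaments* if, for every odd $r$, some simple game satisfying it has an $M_r$ minor. Constraints need not survive the fixing of votes, so our first task is to replace minors by quotients.

**Definition 11.** Let $g$ be a game on $Y$, and let $x,x'$ be two new players. For $j\in\{0,1,2\}$, the simple game $F_j(g)$ on $Y\cup\{x,x'\}$ is defined as follows. A coalition containing both new players wins, and one containing neither loses. For $C\subseteq Y$, the value of $C\cup\{x\}$ is $g(C)$. The value of $C\cup\{x'\}$ is $0$ if $j=0$, is $1$ if $j=1$, and is $g^*(C)$ if $j=2$.

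**Lemma 12.** *For every odd $r$ there is an odd $R$ such that each game with an $M_R$ minor has some $F_j(M_r)$ as a quotient.*

*Proof.* Let $m=r^2$, and let $R>2m$ be odd and sufficiently large. Let $K,X_1,\dots,X_R$ give an $M_R$ minor of $v$, and let $Z$ be the set of unused players. The $X_i$ are nonempty because $M_R$ has no dummies.

Fix $Q\subseteq[R]$ of size $(R-m)/2$. By Theorem 5 there is $Y\subseteq[R]\setminus Q$ of size $m$ such that

$$v(Z\cup X_Q\cup X_I)=\phi(|I|)\qquad\text{for all }I\subseteq Y,$$

for some nondecreasing function $\phi$. Put $P=[R]\setminus(Q\cup Y)$, so that $|P|=|Q|$. Form the quotient with blocs $x=K\cup X_P$, $x'=Z\cup X_Q$, and $X_i$ for $i\in Y$.

Since $m<R/2$, the coalition $\{x,x'\}$ wins and $Y$ loses. For $I\subseteq Y$, the coalition $I\cup\{x\}$ wins exactly when $|I|>m/2$, and $I\cup\{x'\}$ has value $\phi(|I|)$.

Suppose that $\phi((m-r)/2)=\phi((m+r)/2)$. Merge $(m-r)/2$ members of $Y$ into $x$, and equally many into $x'$. The result is $F_0(M_r)$ or $F_1(M_r)$.

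Otherwise $\phi((m-r)/2)=0$ and $\phi((m+r)/2)=1$. Split $Y$ into $r$ blocs of size $r$. A union of $(r\pm1)/2$ of them has size $(m\pm r)/2$, so the result is $F_2(M_r)$. □

**Lemma 13.** *If $\Phi$ admits parliaments, then there is $j$ such that $F_j(g)$ satisfies $\Phi$ for every weighted game $g$.*

*Proof.* By Lemmas 3 and 12, there is $j$ such that $F_j(M_r)$ satisfies $\Phi$ for infinitely many odd $r$. Let $g$ be a game on $Y$ with positive integer weights $w$ and integer quota $t$. Choose such an $r$ large enough that

$$\alpha=\tfrac{r+1}2-t\qquad\text{and}\qquad\alpha'=r-\alpha-w(Y)$$

are nonnegative. In $F_j(M_r)$, merge $\alpha$ of the $r$ voters into $x$ and $\alpha'$ into $x'$. Group the rest into blocs of sizes $w_i$, for $i\in Y$.

For $C\subseteq Y$, we have $\alpha+w(C)\ge(r+1)/2$ exactly when $w(C)\ge t$. Likewise, $\alpha'+w(C)\ge(r+1)/2$ exactly when $w(Y\setminus C)<t$. The quotient is therefore $F_j(g)$, and Lemma 3 applies. □

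**Remark 14.** The same grouping shows that every weighted game is a minor of a majority game. Conversely, all minors of majority games are weighted. By Theorem 6, forbidding a game $g$ as a minor therefore bounds $\kappa$ if and only if $g$ is weighted.

Next we need many games that look weighted when only a few blocs are inspected. We obtain them by breaking ties, as Taylor and Zwicker did with their magic square games [17]. The tied coalitions will form a superimposed code of the Kautz-Singleton type [11].

**Lemma 15.** *For every $q\ge2$ there is $c>0$ such that the following holds for all large $n$. The $n$-player games whose quotients with at most $q$ blocs are all weighted shatter a set of at least $2^{cn}$ coalitions.*

*Proof.* Put $B=8^q$. Players of weight zero can be added at the end, so assume $n=Bm$. The players are the pairs $(i,y)$ with $i\in[m]$ and $0\le y<B$.

Consider the nonzero vectors $e\in\mathbb Z^m$ with all $|e_i|<B$ and at most $(1-1/q)m$ nonzero entries. Their number is less than

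$$2^m(2B)^{(1-1/q)m}\le(B/2)^m=:H.$$

For uniformly random $b\in[H]^m$, each of them satisfies $b\cdot e=0$ with probability at most $1/H$. Fix $b$ for which none does.

On the $B^m$ words $y\in\{0,\dots,B-1\}^m$, the function $b\cdot y$ takes at most $mHB$ values. Some value $b_0$ is thus taken at least $2^m/(mB)$ times. Let $\mathcal S$ consist of the coalitions $\{(i,y_i):i\in[m]\}$ with $b\cdot y=b_0$. By the choice of $b$, two members of $\mathcal S$ share fewer than $m/q$ players. Hence, in any collection of at most $q+1$ members, each has a *private* player that belongs to none of the others.

Choose an integer $G>\sum_{(i,y)}b_iy$, and set

$$w(i,y)=G(B+1)^i+b_iy,\qquad t=G\sum_{i=1}^m(B+1)^i+b_0.$$

Compare remainders modulo $G$, and then digits in base $B+1$. This shows that $w(C)=t$ exactly when $C\in\mathcal S$. For $\mathcal A\subseteq\mathcal S$, let $C$ win in $g_{\mathcal A}$ if $w(C)>t$ or $C\in\mathcal A$. These functions are monotone because the weights are positive, and they shatter $\mathcal S$.

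Fix $\mathcal A$ and a partition into at most $q$ blocs. Let $\mathcal S'$ consist of the members of $\mathcal S$ that are unions of blocs. Then $|\mathcal S'|\le q$, since private players of $q+1$ such members would lie in distinct blocs.

For each $C\in\mathcal S'$, pick a player that is private within $\mathcal S'$. Raise its weight by $1/(2q)$ if $C\in\mathcal A$, and lower it by $1/(2q)$ otherwise. This breaks every tie in $\mathcal S'$ correctly. No coalition's weight moves by more than $1/2$, so untied coalitions stay on their side of $t$. The quotient of $g_{\mathcal A}$ is therefore weighted. □

We can now answer the question posed in the introduction.

**Theorem 16.** *For every $s\ge1$ there are constants $k$ and $c>0$ such that each constraint $\Phi$ on $s$ coalitions has at least one of the following properties.*

1. *$\text{VC-dim}(\mathcal C_\Phi(n))\ge2^{cn}$ for all large $n$.*
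2. *Every simple game satisfying $\Phi$, and every nonconstant minor of such a game, has a winning or blocking coalition with at most $k$ players.*

*In particular, the second property holds whenever $\mathcal C_\Phi(n)$ is PAC learnable from $2^{o(n)}$ examples.*

*Proof.* Suppose that $\Phi$ admits parliaments. Take $j$ from Lemma 13. Take $\mathcal S$ and the games $g_{\mathcal A}$ from Lemma 15, with $q=2^s$, on a set $Y$ of $n-2$ players.

Consider a quotient of $F_j(g_{\mathcal A})$ with at most $q$ blocs. The nonempty intersections of the blocs with $Y$ define a quotient $g'$ of $g_{\mathcal A}$, which is weighted. Since taking quotients commutes with duality, the given quotient is also a quotient of $F_j(g')$. It therefore satisfies $\Phi$. By Lemma 3, so does $F_j(g_{\mathcal A})$. These games shatter $\{C\cup\{x\}:C\in\mathcal S\}$, which gives the first property.

If $\Phi$ does not admit parliaments, then for some odd $r\ge3$ all simple games satisfying it are $M_r$-free. Theorem 6 gives the second property with $k(r)$. By Lemma 3 there are only finitely many inequivalent constraints on $s$ coalitions, so a single $k$ serves for all of them. □

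### 3.3 Learning without a Majority Minor

By Sperner's theorem a game has at most $\binom n{\lfloor n/2\rfloor}$ minimum winning coalitions, and majority rule attains this bound. We show first that even an exponential growth rate close to 2 requires large majority minors.

**Proposition 17.** *For every odd $r\ge3$ there is $\lambda<2$ such that $M_r$-free games on $n$ players have $O(\lambda^n)$ minimum winning coalitions. The class of these games has VC dimension $O(n\lambda^n)$.*

*Proof.* Let $k=k(r)$. Let $L(n)$ be the least number such that, for every $M_r$-free game on $n$ players, $2^N$ can be partitioned into at most $L(n)$ subcubes on which the game is constant.

For a nonconstant game with $n\ge k$, enlarge the coalition from Theorem 6 to exactly $k$ players. One of the $2^k$ ways of fixing their votes makes the game constant. Hence $L(n)\le1+(2^k-1)L(n-k)$, and $L(n)=O(\lambda^n)$ with $\lambda=(2^k-1)^{1/k}$.

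A constant subcube contains at most one minimum winning coalition, namely its least element. This proves the first claim. It also bounds the number of games by $(2^n+1)^{L(n)}$, which proves the second. □

In one model of learning, majority minors are the only obstacle. Adapting a notion of Rivest and Sloan [16], consider a deterministic learner that asks for the values of coalitions of its choice and then outputs a partial labeling. Call it *reliable* if the labels it gives are correct for every simple game. Its goal is to leave at most an $\epsilon$ fraction of the $2^n$ coalitions unlabeled.

**Algorithm 1** $\text{SPLIT}(K,Z,t)$, with parameter $k$.

> **if** $v(K)=1$ **then** record $K$ as winning
> **else if** $v(N\setminus Z)=0$ **then** record $N\setminus Z$ as losing
> **else if** $t>0$ **then**
> &emsp; search for $J\subseteq N\setminus(K\cup Z)$ with $|J|\le k$ such that $v(K\cup J)=1$ or $v(N\setminus(Z\cup J))=0$
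> &emsp; **if** such a $J$ is found **then** call $\text{SPLIT}(K\cup I,\ Z\cup(J\setminus I),\ t-1)$ for every $I\subseteq J$

**Proposition 18.** *If $\Phi$ does not admit parliaments, then some reliable learner achieves its goal on $\mathcal C_\Phi(n)$ in time polynomial in $n$ and $1/\epsilon$. If $\Phi$ admits parliaments, then for odd $n\ge3$ and $\epsilon=1/8$, every reliable learner needs at least $2^{(n-3)/2}$ queries on some game in $\mathcal C_\Phi(n)$.*

*Proof.* In the first case, take $k$ from Theorem 6 and run $\text{SPLIT}(\emptyset,\emptyset,t)$ with $t=\lceil2^k\ln(1/\epsilon)\rceil$. Label the supersets of recorded winning coalitions 1, and the subsets of recorded losing coalitions 0. This is reliable by monotonicity. There are at most $2^{kt+1}$ calls, a number polynomial in $1/\epsilon$, and each makes $O(n^k)$ queries.

Follow a uniformly random coalition $C$ through the recursion by always choosing $I=C\cap J$. By Theorem 6, every search succeeds. At each step, conditionally on the past, the next call labels $C$ with probability at least $2^{-k}$. So $C$ remains unlabeled with probability at most $(1-2^{-k})^t\le\epsilon$.

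In the second case, Lemma 13 allows us to take some $F_j(M_{n-2})$ as the target. A reliable learner can label $C\ne N$ as winning only if $C$ contains a queried winning coalition. Otherwise the game generated by $N$ and the queried winning coalitions fits all the answers, and $C$ loses in it. The dual statement holds for losing labels.

Of the $2^{n-2}$ coalitions that contain $x$ but not $x'$, each query therefore accounts for at most $2^{(n-3)/2}$. At least $2^{n-3}$ of them must be labeled, and the bound follows. □

**Remark 19.** The union of the sets $J$ used by Algorithm 1 has size bounded independently of $n$. Thus, under any constraint of subexponential VC dimension, every game has a committee of bounded size with the following property. For all but an $\epsilon$ fraction of the ways it can vote, the remaining players cannot affect the outcome, even acting together.

**Remark 20.** Excluding a majority minor does not suffice for distribution-free learning from few examples. We adapt an example of Angluin [1]. Split an even number $n$ of players into pairs, and let $\mathcal A$ be any family of coalitions that take exactly one player from each pair. Let a coalition win if it contains a pair or belongs to $\mathcal A$. These games shatter $2^{n/2}$ coalitions.

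They are nevertheless $M_5$-free. If $K\cup X_{[5]}$ contains a pair, then $K$ and two of the $X_i$ already win. If it does not, then none of its proper subsets wins. Hence the two properties in Theorem 16 can hold together.

## 4 Conclusions

The dictators and juntas of [14] reflect a general rule: a constraint on boundedly many coalitions can bring the VC dimension below exponential only by giving a bounded group the power to pass or to block. The reason is structural, since a game in which no small group has this power contains majority rule.

Two questions remain open. The best bound in Theorem 6 lies between $2^{\Omega(r)}$ and $2^{O(r^2)}$, and we do not know its true order. We also do not know whether the VC dimension of $\mathcal C_\Phi(n)$ can lie strictly between polynomial and exponential. By Theorem 16, any such constraint must concentrate power.
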